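# Equivariant Denoisers Turn Memorization into a Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-Play restoration takes its prior from a trained denoiser, and its equivariant variants apply this denoiser to randomly transformed images. Their consistency theory assumes that the denoiser already knows the image distribution. We study a denoiser that has only memorized $n$ training images, such as nearest-neighbour lookup. We show that averaging it over a compact symmetry group at inference time can recover the prior, with a sharp threshold on the dimension $k$ of the orbits. If $k\ge3$, the rescaled equivariant residual converges to the true score times an explicit positive factor, and the critical points of the restoration objective are consistent. If $k\le2$, local minimizers accumulate on every orbit that carries positive density, whatever the observation. For $k\ge3$ we also identify the diffusion limit of the algorithms that draw one transformation per iteration.

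## 1 Introduction

An image $x\in\mathbb R^d$ is commonly restored from degraded measurements by minimizing
$$f(x)+\lambda r(x),$$
where $f$ measures the fit to the data and $r$ is ideally the negative logarithm of the density $p$ of clean images. Regularization by Denoising (RED) [1] and Plug-and-Play (PnP) [2] access $r$ through a trained denoiser.

***Equivariant restoration.*** Terris et al. [3] conjugate the denoiser by a random symmetry at each iteration. Renaud, Guez, Leclaire and Papadakis [4] extend this idea to infinite sets of transformations, which gives the algorithms ERED and EPnP. They prove that the critical points of ERED are consistent as the noise level vanishes [4, Propositions 4–5]. That result assumes the minimum mean square error (MMSE) denoiser of a smooth prior which already has the symmetry. For a group of isometries preserving the prior, averaging leaves such a denoiser unchanged.

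***Memorizing denoisers.*** The exact minimizer of the training loss is instead the MMSE denoiser of the empirical measure. At small noise it returns the nearest training image [5]. Convolving its score with a kernel mitigates this memorization [6–8]. The bias–variance bounds of [7], for example, use an additional bandwidth, a linear data manifold and a Gaussian approximation of the empirical score. We ask whether symmetry alone is enough:

> *What does equivariant restoration compute when the denoiser has only memorized its training set?*

***Statistical gains from symmetry.*** Group averaging does not increase a convex risk [9], and invariance improves minimax regression rates [10]. The cost of symmetrizing at test time is studied in [11], and score models constrained to be equivariant in [12, 13]. To our knowledge, these results give neither the limit of a memorizing denoiser that is averaged after training, nor the critical points that it creates.

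***Links with nearest-neighbour statistics.*** We borrow several classical ideas. The power of $p$ in our limit comes from random quantization [14], and its gradient is related to mean shift [15]. Controlling a geometric functional by the effect of one added point is the stabilization method [16]. Our negative result uses the mixture argument of minimax testing [17]. Diffusion limits similar to ours are known for neighbourhood graphs of growing degree [18, 19].

***Contributions and outline.*** Section 2 recalls the objects of [4]. Section 3 identifies the regularization obtained by averaging, with uniform rates on curved manifolds and down to zero noise (Proposition 1). Section 4 shows that orbits of dimension at least three are sufficient (Corollary 1) and necessary (Proposition 2) for consistent critical points. Section 5 gives the limit dynamics of ERED and EPnP (Proposition 3). The longer proofs are in Appendix A.

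## 2 Background

Given training images $X_1,\dots,X_n$ and a noise level $\sigma>0$, the *memorizing denoiser* and its potential are
$$D_n(y)=\sum_i w_i(y)X_i,\qquad h_n(y)=-\sigma^2\log\sum_i e^{-|y-X_i|^2/2\sigma^2},$$
with probability weights $w_i(y)\propto e^{-|y-X_i|^2/2\sigma^2}$. For $\sigma=0$, the weights are uniform on the nearest training images and $h_n(y)=\frac12\min_i|y-X_i|^2$. In both cases $\frac12|\cdot|^2-h_n$ is convex, and $D_n(y)$ is a subgradient of it at $y$.

Let $\mathcal G$ be a compact group of linear isometries of $\mathbb R^d$, with Haar probability $\pi$. The equivariant denoiser of [4] and its potential are
$$\tilde D_n(x)=\int g^{-1}D_n(gx)\,d\pi(g),\qquad \tilde h_n(x)=\int h_n(gx)\,d\pi(g).$$
For $\sigma>0$, the equivariant regularization $r^\pi_\sigma$ of [4] equals $\tilde h_n/\sigma^2$ up to a constant. The algorithms draw independent $G_j\sim\pi$ and iterate
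$$x_{j+1}=x_j-\delta\nabla f(x_j)-\alpha\big(y_j-G_j^{-1}D_n(G_jy_j)\big).\tag{1}$$
ERED is the choice $y_j=x_j$. EPnP is the choice $y_j=x_j-\delta\nabla f(x_j)$ with $\alpha=1$.

## 3 The regularization obtained by averaging

### 3.1 Invariant image distributions

**Assumption 1.**

**(a)** $M$ is a smooth connected $m$-dimensional submanifold without boundary, closed in $\mathbb R^d$ and stable under $\mathcal G$. The largest dimension $k$ of an orbit in $M$ satisfies $k<m$.

**(b)** The $X_i$ are independent with law $P$, which has a $\mathcal G$-invariant density $p\in\mathcal C_c^\infty(M)$.

**(c)** The noise level is $\sigma=s\ell$, where $\ell=n^{-1/m}$ and $s\ge0$ is fixed.

**(d)** The data-fidelity $f$ is $\mathcal C^\infty$.

Assumption 1(a) covers both the manifold hypothesis and the case $M=\mathbb R^d$. In (c), $\ell$ is the typical spacing of the training set, so one call to $D_n$ effectively involves a bounded number of images. No invariance is required of $f$.

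Let $\Omega=\{x\in M:p(x)>0,\ \dim\mathcal Gx=k\}$. This set is open in $M$, and it is dense in $\{p>0\}$ by the principal orbit theorem. Write $d_M$ for the distance to $M$ and $\Pi$ for the nearest-point projection. We fix an invariant open neighbourhood $U$ of $\Omega$ in $\mathbb R^d$ on which $\Pi:U\to\Omega$ is smooth and
$$\tfrac14|z-\Pi y|^2\le\kappa(y,z):=\tfrac12|y-z|^2-\tfrac12d_M(y)^2\le|z-\Pi y|^2\qquad(z\in M).\tag{2}$$
Such a neighbourhood exists because $\kappa=\frac12|z-\Pi y|^2-\langle y-\Pi y,z-\Pi y\rangle$, and the last term is $O(d_M(y)|z-\Pi y|^2)$ locally uniformly in $y$.

### 3.2 Examples of groups

For generic images in a finite-dimensional space on which the transformations act isometrically, the orbit dimensions are as follows.

| Transformations | $k$ |
|---|---|
| Flips, quarter turns, periodic pixel shifts | 0 |
| Subpixel planar rotations | 1 |
| Periodic subpixel translations of images | 2 |
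| The same, combined with hue rotations | 3 |
| Rotations, or periodic subvoxel translations, of volumes | 3 |

### 3.3 Convergence of the regularization and of the score

On $U$, we remove the attraction towards $M$ and rescale:
$$R_n=\ell^{-2}\big(\tilde h_n-\tfrac12d_M^2\big),\qquad \nabla R_n:=\ell^{-2}(\Pi-\tilde D_n).$$
The second expression is the gradient of the first if $s>0$, and is so almost everywhere if $s=0$.

Let $\omega_m$ be the volume of the unit ball of $\mathbb R^m$, and let $\gamma$ be the centred logarithm of a standard exponential variable. For $a>0$, set
$$\Phi_s(a)=\int_{\mathbb R}\big(e^{-aA_s(t)}-\mathbf 1_{t<0}\big)\,dt,\qquad A_s(t)=\omega_m\,\mathbb E\big[(2t-2s^2\gamma)_+^{m/2}\big].$$
The function $\Phi_s$ is smooth with $\Phi_s'<0$. For nearest-neighbour lookup,
$$\Phi_0(a)=\tfrac12\Gamma(1+2/m)\,(\omega_ma)^{-2/m}.$$

**Proposition 1.** *Under Assumption 1 with $k\ge1$, there is a smooth function $R$ on $U$, equal to $\Phi_s(p)$ on $\Omega$, such that for every compact $K\subset U$ and every $\varepsilon>0$, almost surely,*
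$$\sup_K|R_n-R|=O(\ell^2+\ell^{k/2-\varepsilon}),\qquad \sup_K|\nabla R_n-\nabla R|=O(\ell^2+\ell^{k/2-1-\varepsilon}).$$

The proof is in Appendix A.2. For instance, if $M=\mathbb R^d$, $s=0$ and $k\ge3$, then locally uniformly on $\Omega$,
$$n^{2/d}\big(\tilde D_n(x)-x\big)\longrightarrow\tfrac2d\,\Phi_0(p(x))\,\nabla\log p(x).$$

The exponents have a simple interpretation. One lookup has a residual of size $\ell$, of which only a part of size $\ell^2$ reflects the prior. An orbit crosses about $\ell^{-k}$ Voronoi cells, so averaging reduces the random part to $\ell^{1+k/2}$. The prior dominates when $k>2$.

**Remark 1.** At $\sigma=0$, data augmentation cannot replace averaging. Training on all the images $gX_i$ gives the potential $\frac12\operatorname{dist}(\cdot,\bigcup_i\mathcal GX_i)^2$. It vanishes on a set that becomes dense in $\Omega$, so no affine rescaling of it converges locally uniformly on $\Omega$ to a nonconstant function. It is also invariant, so averaging it has no effect. In this regime, using the symmetry during training removes the benefit of using it at inference.

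## 4 Critical points analysis

Fix $\mu>0$ and consider
$$F_n=f+\mu\ell^{-2}\tilde h_n\quad\text{on }\mathbb R^d,\qquad F=f+\mu\Phi_s(p)\quad\text{on }\Omega.$$
For $s>0$, $F_n$ is the ERED objective with $\lambda=\mu s^2$. Its critical set is
$$\mathbf S_n=\{x:\nabla f(x)+\mu\ell^{-2}(x-\tilde D_n(x))=0\}.$$
This set contains all local minimizers even when $s=0$, because the subgradient inequality gives a smooth majorant of $F_n$ touching it at any given point.

Let $\mathbf S^*$ be the critical set of $F$ on $\Omega$. Each $x\in\mathbf S^*$ is also critical on $M$ for $f-\lambda\log p$, with the positive weight $\lambda=-\mu p(x)\Phi_s'(p(x))$.

### 4.1 Orbits of dimension at least three

**Corollary 1.** *Under Assumption 1, the following hold almost surely.*

*(a) If $k\ge1$, every strict local minimizer of $F$ is a limit of local minimizers of $F_n$.*

*(b) If $k\ge3$, every cluster point in $U$ of a sequence $x_n\in\mathbf S_n$ belongs to $\mathbf S^*$.*

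*Proof.* On $U$ we have $F_n=f+\frac{\mu}{2\ell^2}d_M^2+\mu R_n$.

(a) Take a closed ball $B\subset U$ centred at the strict minimizer $x^*$, such that $x^*$ is the only minimizer of $F$ on $B\cap M$. Let $x_n$ minimize $F_n$ on $B$. Since $F_n(x_n)\le F_n(x^*)\to F(x^*)$ and $R_n\to R$ uniformly, every cluster point lies in $M$ and minimizes $F$ on $B\cap M$. Hence $x_n\to x^*$, and $x_n$ is eventually interior to $B$.

(b) Along a subsequence converging in $U$,
$$\nabla f(x_n)+\mu\nabla R_n(x_n)=-\mu\ell^{-2}(x_n-\Pi x_n).$$
The left side converges by Proposition 1, so $d_M(x_n)=O(\ell^2)$. The right side is normal to $M$ at $\Pi x_n$. Projecting on the tangent space and passing to the limit proves the claim. ∎

For $s>0$, $D_n$ is the exact MMSE denoiser of a compactly supported measure. By [4, Proposition 2], bounded runs of ERED with non-increasing steps satisfying $\sum\delta_j=\infty$ and $\sum\delta_j^2<\infty$ then approach $\mathbf S_n$ almost surely. Corollary 1(b) relates their limit points in $U$ to the true prior.

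### 4.2 Orbits of dimension at most two

**Proposition 2.** *Under Assumption 1 with $k\le2$, for every $\mu>0$ and every $x\in\Omega$,*
$$\operatorname{dist}\big(\mathcal Gx,\ \{\text{local minimizers of }F_n\}\big)\longrightarrow0\quad\text{in probability}.$$

The proof is in Appendix A.3. The conclusion of Corollary 1(b) therefore fails as soon as one orbit in $\Omega$ misses $\mathbf S^*$. Taking $f=0$ also shows that $\nabla R_n$ cannot converge uniformly to $\nabla R$ near a point where $\nabla_Mp\ne0$.

For $k=1,2$, the values of the regularization are thus consistent while its critical points are not. The borderline case, which includes subpixel translations of images, falls on the negative side.

## 5 Convergence analysis of ERED and EPnP

The iterations (1) never compute $\tilde D_n$. We now describe them with one nearest-neighbour lookup per step.

**Assumption 2.** $s=0$, $k\ge3$, and $\Omega=M$ is compact.

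The last condition keeps the iterates away from zeros of the density and from degenerate orbits.

**Proposition 3.** *Under Assumptions 1–2, run ERED or EPnP from $x_0\in M$ with parameters $\alpha_n\in(0,1]$ and $\delta_n=\alpha_n\ell^2/\mu$, where $\alpha_n\to\alpha\in[0,1]$. For almost every training sequence, all iterates stay within $\ell^{3/2}$ of $M$ once $n$ is large, and $(x_{\lfloor t/\delta_n\rfloor})_{t\ge0}$ converges in law to the Markov process on $M$ with generator*
$$\mathcal L\phi=-\langle\nabla_MF,\nabla_M\phi\rangle+\frac{\alpha\mu}{m}\,\Phi_0(p)\,\Delta_M\phi.$$

The proof is in Appendix A.4. For $\alpha=0$, the limit is the gradient flow of $F$. For $\alpha>0$, the random symmetries act as isotropic noise on $M$, including in the directions transverse to the orbits. If $f=0$, then
$$\mathcal L\phi=\frac{\alpha\mu}mR^{1+m/\alpha}\operatorname{div}_M\big(R^{-m/\alpha}\nabla_M\phi\big),$$
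so the invariant density is proportional to $p^{2/\alpha+2/m}$.

## 6 Conclusion

Equivariance can create a prior from a denoiser that has only memorized its data. One continuous symmetry recovers the regularization, and three are needed to recover its gradient and exclude spurious minimizers.

These results are asymptotic at fixed dimension, and making $\ell$ small requires $n$ exponential in $m$. They concern the exact minimizer of the training loss, and we make no claim about trained networks. Proposition 2 describes the objective only. Whether the noise of the constant-step iterations overcomes its local minimizers for $k=1,2$ remains open.

## Appendix A. Technical proofs

### A.1 Preliminary technical results

Let $K\subset U$ be compact and invariant, and put $\bar s=\max(s,1)$. Let $Q$ be any probability with $P/2\le Q\le2P$, and take $n$ large. The positive constants $C,c$ may depend on $K$ and on a moment order $q$, but not on $n$, $Q$ or the points considered. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

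For $y\in K$ and $z\in M$, set
$$\xi_z=(z-\Pi y)/\ell,\qquad u_z=\kappa(y,z)/\ell^2\in\big[\tfrac14|\xi_z|^2,|\xi_z|^2\big].$$
For a sample, write $\xi_i,u_i$ for these quantities and $u_*=\min_iu_i$. Define
$$H(y)=-s^2\log\sum_ie^{-u_i/s^2},\qquad V(y)=\sum_iw_i\xi_i,$$
with $H=u_*$ if $s=0$. The soft minimum $H$ is non-increasing in $s$. We have $h_n=\frac12d_M^2+\ell^2H$, $D_n=\Pi+\ell V$, and $\nabla H=-V/\ell$ almost everywhere.

The volume bounds $c\min(t,1)^m\le Q(B(\Pi y,t))\le Ct^m$ and the boundedness of the support give, for samples of size between $n/2$ and $n$,
$$\mathbb P(u_*>t)\le e^{-ct^{m/2}},\qquad n\int_{|\xi_z|\ge L}e^{-b|\xi_z|}\,dQ(z)\le C_b\,e^{-bL/2}\quad(b>0,\ L\ge0).\tag{3}$$

Below, $Y$ denotes any of $H$, $V$ and $VV^T$, and $Y^z$ is its value after adding $z$ to the sample.

**Lemma 1.** *For an i.i.d. sample from $Q$ of size between $n/2$ and $n$, and every $q\ge1$,*
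$$\|V(y)\|_q\le C,\qquad\|Y^z(y)-Y(y)\|_q\le Ce^{-c|\xi_z|},\qquad\mathbb P(H(y)\ge2)\ge c.$$

*Proof.* Since $w_i\le e^{-(u_i-u_*)/\bar s^2}$, separating the indices with $u_i\le2u_*$ gives
$$|V|^2\le4\sum_iw_iu_i\le8u_*+4\sum_iu_ie^{-u_i/2\bar s^2}.$$
The last sum has independent, uniformly bounded, nonnegative terms, and its mean is bounded by (3). All its moments are therefore bounded, as are those of $u_*$.

Put $\bar w=e^{-(u_z-u_*)_+/\bar s^2}$. The added point has weight $w_z\le\bar w$, and $V^z-V=w_z(\xi_z-V)$. Since $H\le u_*$,
$$0\le H-H^z=s^2\log\big(1+e^{(H-u_z)/s^2}\big)\le(u_*+\bar s^2)\bar w,$$
and the bound also holds for $s=0$. In all three cases,
$$|Y^z-Y|\le C\bar w\,(1+u_*+|V|+|\xi_z|)^2.$$
As $\bar w\le\mathbf 1_{u_*>u_z/2}+e^{-u_z/2\bar s^2}$, the second claim follows from (3) and Cauchy–Schwarz.

For fixed $L$, the ball $B(\Pi y,L\ell)$ contains no sample point with probability bounded below. Conditionally on this event, $\sum_ie^{-u_i/\bar s^2}$ has mean at most $Ce^{-cL}$. For $L$ large, the sum is thus at most $e^{-2/\bar s^2}$ with conditional probability at least $1/2$, which implies $H\ge2$. ∎

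Let $\tilde Y(x)$ be the $\pi$-average of $Y(x)$ computed with the sample $(g^{-1}X_i)_{i\le n}$. Then $R_n=\tilde H$ and $\nabla R_n=-\tilde V/\ell$. If $Q$ is invariant, $\mathbb E\tilde Y=\mathbb EY$.

**Lemma 2.** *For $n$ independent points from $Q$, $x\in K$ and $q\ge2$,*
$$\|\tilde Y(x)-\mathbb E\tilde Y(x)\|_q\le C\ell^{k/2}.$$

*Proof.* We work coordinatewise. Remove $X_i$ from the sample, and let $\zeta_i(z)$ be the change in $\tilde Y(x)$ caused by then adding $z$. By Lemma 1 and Minkowski's inequality,
$$\|\zeta_i(z)\|_q\le C\beta(z),\qquad\beta(z)=\int e^{-c|z-g\Pi x|/\ell}\,d\pi(g).$$
The map $g\mapsto g\Pi x$ has constant rank $k$. Locally in $(g,x)$, one can therefore complete $k$ of its coordinates into a chart of $\mathcal G$. Compactness gives $\pi\{g:|g\Pi x-z|\le t\}\le Ct^k$ for all $z,t$ and $x\in K$. Hence $\sup\beta\le C\ell^k$, while $n\int\beta\,dQ\le C$ by (3).

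Let $\mathbb E_i$ denote conditioning on $X_1,\dots,X_i$. The Doob martingale of $\tilde Y(x)$ has increments $\Delta_i=(\mathbb E_i-\mathbb E_{i-1})\zeta_i(X_i)$, which satisfy
$$\|\mathbb E_{i-1}\Delta_i^2\|_{q/2}\le\int\|\zeta_i(z)\|_q^2\,dQ(z),\qquad\mathbb E|\Delta_i|^q\le2^q\int\|\zeta_i(z)\|_q^q\,dQ(z).$$
Rosenthal's inequality [20, Theorem 2.12] states that
$$\mathbb E\Big|\sum\Delta_i\Big|^q\le C\,\mathbb E\Big(\sum\mathbb E_{i-1}\Delta_i^2\Big)^{q/2}+C\sum\mathbb E|\Delta_i|^q.$$
The right side is at most $C(\ell^{kq/2}+\ell^{k(q-1)})\le C\ell^{kq/2}$. ∎

By (2), $\kappa(y,\cdot)$ has a nondegenerate minimum on $M$ at $\Pi y$. Define
$$\rho(y)=p(\Pi y)\big(\det\operatorname{Hess}_{\Pi y}\kappa(y,\cdot)\big)^{-1/2},\qquad R=\Phi_s(\rho).$$
On $\Omega$ this Hessian is the identity, so $\rho=p$.

**Lemma 3.** *If $m\ge2$ and the sample has law $P^{\otimes n}$, then $|\mathbb EH-R|\le C\ell^2$ on $K$, and $|\mathbb EV/\ell+\nabla R|\le C\ell^2$ almost everywhere on $K$.*

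*Proof.* The Morse lemma with parameters gives, locally in $y$, coordinates $v$ near $\Pi y$ in which $\kappa=|v|^2/2$. In these coordinates, $P$ has a density that is smooth in $(y,v)$ and equals $\rho(y)$ at $v=0$. By (2), the chart contains $\{\kappa\le r_0\}$ for some $r_0>0$ uniform on $K$. Linear terms integrate to zero on balls, so
$$P\big(\min(\kappa(y,\cdot),r_0)\le r\big)=\rho(y)\,\omega_m(2r)^{m/2}+O(r^{m/2+1}).\tag{4}$$
This expansion can be differentiated in $y$. It holds for all $r\ge0$, since the left side equals $1$ for $r\ge r_0$.

Let $\bar H$ be the soft minimum of the truncated costs $\bar u_i=\min(u_i,r_0/\ell^2)$. On the event $u_*\le r_0/2\ell^2$, the truncated points have total weight at most $ne^{-c/\ell^2}$, before and after truncation. There, $H-\bar H$ and its gradient are $O(n\ell^{-2}e^{-c/\ell^2})$. On the complement, which has probability at most $e^{-cn}$, they are $O(\ell^{-2})$. These functions are locally Lipschitz, so gradients and expectations commute almost everywhere. It thus suffices to treat $\bar H$.

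The law of a minimum of independent exponential variables gives $\bar H=\mathbb E_\gamma\min_i(\bar u_i+s^2\gamma_i)$, where the $\gamma_i$ are independent copies of $\gamma$. With $\Lambda_n(y,t)=n\,\mathbb P(\bar u_1+s^2\gamma_1\le t)$,
$$\mathbb E\bar H=\int_{\mathbb R}\Big[\Big(1-\frac{\Lambda_n}n\Big)^n-\mathbf 1_{t<0}\Big]dt,\qquad\nabla\mathbb E\bar H=-\int_{\mathbb R}\Big(1-\frac{\Lambda_n}n\Big)^{n-1}\nabla\Lambda_n\,dt.\tag{5}$$
Put $\Lambda=\rho(y)A_s(t)$ and $B(t)=\mathbb E[(t-s^2\gamma)_+^{m/2}+(t-s^2\gamma)_+^{m/2+1}]$. The function $B$ grows polynomially at $+\infty$ and decays at least exponentially at $-\infty$. By (4),
$$|\Lambda_n-\Lambda|+|\nabla\Lambda_n-\nabla\Lambda|\le C\ell^2B,\qquad\Lambda+|\nabla\Lambda|\le CB.$$

For $N\in\{n-1,n\}$, set $a=1-\Lambda_n/n$ and $b=e^{-\Lambda/N}$. Since $1/n\le\ell^2$, we have $N|a-b|\le C\ell^2(B+B^2)$. For $t>0$, applying (3) to $N-1$ points gives
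$$a^{N-1}\le\mathbb P(u_*>t/2)+\mathbb P(s^2\gamma>t/2)\le Ce^{-ct}.$$
Also $b^{N-1}\le Ce^{-ct}$, because $A_s(t)\ge ct^{m/2}$. Therefore
$$|a^N-e^{-\Lambda}|\le N|a-b|\max(a,b)^{N-1}\le C\ell^2(B+B^2)e^{-ct_+}.$$
These bounds justify the differentiation in (5), and show that its two integrals are within $C\ell^2$ of $R$ and $\nabla R$. ∎

**Lemma 4.** *Let $D$ be a selection of subgradients of a convex function $\varphi$ on $\mathbb R^d$, and let $\mathcal V=\{\pm e_1,\dots,\pm e_d\}$. If $|y-x|\le\tau$, then*
$$|D(y)-D(x)|\le2\sqrt d\sum_{v\in\mathcal V}\big\langle D(x+2\sqrt d\,\tau v)-D(x),v\big\rangle.$$

*Proof.* The function $b(z)=\varphi(z)-\varphi(x)-\langle D(x),z-x\rangle$ is convex and nonnegative, and $b(z)\le\langle D(z)-D(x),z-x\rangle$. The convex hull of the points $x+2\sqrt d\,\tau v$ contains $B(x,2\tau)$. On this ball, $b$ is thus at most $\tau$ times the right side. Since $D(y)-D(x)$ is a subgradient of $b$ at $y$, its norm is at most $\tau^{-1}\sup_{B(y,\tau)}b$. ∎

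### A.2 Proof of Proposition 1

Here $m>k\ge1$, so Lemma 3 applies on an invariant compact neighbourhood of $K$. Let $\tau=\ell^4$. Cover $K$ by $O(\ell^{-4d})$ balls of radius $\tau$, and consider their centres $x$ together with the points $x+2\sqrt d\,\tau v$, $v\in\mathcal V$. We can choose all these points outside the null set of Lemma 3.

Apply Lemma 2 with $q\varepsilon\ge4d+2m$, then Markov's inequality and Borel–Cantelli. Almost surely, for large $n$, both $\tilde H$ and $\tilde V$ are within $\ell^{k/2-\varepsilon}$ of their means at all these points. With Lemma 3, this proves both estimates there.

The first estimate extends to $K$ because $R_n$ has local Lipschitz constant $O(\ell^{-2})$. For the second, put $\eta=\ell^2+\ell^{k/2-1-\varepsilon}$. At the chosen points, $\tilde D_n=\Pi-\ell^2\nabla R+O(\ell^2\eta)$. Lemma 4 then gives $|\tilde D_n(y)-\tilde D_n(x)|\le C(\tau+\ell^2\eta)$ on the ball centred at $x$. Hence the same expansion holds on $K$. ∎

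### A.3 Proof of Proposition 2

We modify the sampling law so as to create a local minimizer, and then show that the modification is statistically undetectable.

Fix $\eta>0$ such that the closed $2\eta$-neighbourhood $K$ of $\mathcal Gx$ lies in $U$. Since $k<m$, the set $M\cap B(x,\eta)$ meets uncountably many orbits. Each is a compact manifold of dimension $k$. We can therefore find a constant $N_0$ and points $x^1,x^2,\ldots$ of this set, on distinct orbits, such that every $\mathcal Gx^j$ is covered by at most $N_0t^{-k}$ balls of radius $t$ centred on it, for all $t\le1$. The tubes
$$T_j=\{z\in M:\operatorname{dist}(z,\mathcal Gx^j)\le\ell\}$$
then satisfy $P(T_j)\le C\ell^{m-k}$, with $C$ independent of $j$.

**Step 1: wells contain local minimizers.** Let $A=1+\mu^{-1}\sup_K|\nabla f|$. For $L\ge1$, say that there is a *well* at $x^j$ if
$$\ell^{-2}\big(\tilde h_n(y)-\tilde h_n(x^j)\big)\ge2AL\ell\quad\text{whenever }\operatorname{dist}(y,\mathcal Gx^j)=2L\ell.\tag{6}$$
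Since $\tilde h_n$ is invariant, $F_n$ is then strictly larger at such a $y$ than at a nearest point of the orbit. Its minimum over the closed $2L\ell$-neighbourhood of the orbit is thus attained in the interior. For large $n$, this gives a local minimizer in $K$.

**Step 2: change of measure.** For each $\varepsilon>0$, we will find constants $L,C_*$ and laws $Q_j=(1+\psi_j)P$ such that, for any fixed $J$ and large $n$:

- (i) $\int\psi_i\psi_j\,dP\le0$ for distinct $i,j\le J$, and $n\int\psi_j^2\,dP\le C_*$;
- (ii) under $Q_j^{\otimes n}$, $j\le J$, there is a well at $x^j$ with probability at least $1-\varepsilon$.

By (i), the mixture $\bar Q=J^{-1}\sum_{j\le J}Q_j^{\otimes n}$ satisfies
$$\chi^2(\bar Q\,\|\,P^{\otimes n})=\frac1{J^2}\sum_{i,j}\Big(1+\int\psi_i\psi_j\,dP\Big)^n-1\le\frac{e^{C_*}}J.$$
Total variation is at most the square root of $\chi^2$. By (ii) and Step 1, under $P^{\otimes n}$ the set $K$ contains a local minimizer with probability at least $1-\varepsilon-(e^{C_*}/J)^{1/2}$. Letting $n\to\infty$, then $J\to\infty$, then $\varepsilon\to0$ proves the proposition, since $\eta$ is arbitrarily small.

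**Step 3: construction for $k\in\{1,2\}$.** For a large constant $a$, let
$$\theta=a\ell^{k/2},\qquad\psi_j=\theta\big(\mathbf 1_{T_j}-P(T_j)\big).$$
For large $n$, the first $J$ tubes are disjoint, so (i) holds with $C_*=Ca^2$. Moreover $Q_j$ is invariant and lies between $P/2$ and $2P$. The constants below do not depend on $a$ or $j$.

For $t\in[0,\theta]$, let $\mathcal H_t(y)$ be the mean of $H(y)$ under the sampling law $(1+t\psi_j/\theta)P$. Differentiating the product measure gives
$$-\partial_t\mathcal H_t(y)=n\int\mathbb E\big[H(y)-H^z(y)\big]\big(\mathbf 1_{T_j}(z)-P(T_j)\big)\,dP(z),$$
where the expectation involves $n-1$ points. If $y=x^j$ and $|z-x^j|\le\ell$, then $H^z\le1$, so $H-H^z\ge\mathbf 1_{H\ge2}$. Since $P(T_j)\to0$, Lemma 1 and (3) yield a constant $c_1>0$ such that
$$-\partial_t\mathcal H_t(x^j)\ge c_1,\qquad-\partial_t\mathcal H_t(y)\le Ce^{-c\operatorname{dist}(\Pi y,\mathcal Gx^j)/\ell}.\tag{7}$$
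Fix $L$ with $Ce^{-cL}\le c_1/2$.

By invariance, it suffices to check (6) at points $y$ that also satisfy $|y-x^j|=2L\ell$. For these, Lemma 3 gives $|\mathcal H_0(y)-\mathcal H_0(x^j)|\le C\ell$, and for large $n$,
$$\frac{d_M(y)^2}{2\ell^2}+\mathcal H_\theta(y)-\mathcal H_\theta(x^j)\ge\frac{c_1\theta}2-C\ell.\tag{8}$$
Indeed, if $\operatorname{dist}(\Pi y,\mathcal Gx^j)\ge L\ell$, this follows by integrating (7). Otherwise $d_M(y)\ge L\ell$, so the first term is at least $L^2/2$, while the rest is $O(\theta+\ell)$.

Under $Q_j^{\otimes n}$, the fluctuation $W=R_n-\mathcal H_\theta$ is locally Lipschitz, and $\|\nabla W(y)\|_q\le C\ell^{k/2-1}$ almost everywhere by Lemma 2. Morrey's inequality on $B=B(x^j,2L\ell)$, with $q>d$, gives
$$\mathbb E\sup_B|W-W(x^j)|\le C\ell\Big(\frac1{|B|}\int_B\mathbb E|\nabla W|^q\Big)^{1/q}\le C\ell^{k/2}.$$
With probability at least $1-C/a$, this supremum is at most $c_1\theta/4$. By (8), the left side of (6) is then at least
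$$\tfrac14c_1a\,\ell^{k/2}-C\ell\ \ge\ \big(\tfrac14c_1a-C\big)\ell,$$
where we used $k\le2$. Taking $a$ large proves (ii).

**Step 4: construction for $k=0$.** Each orbit now has at most $N_0$ points. Let $T_j'$ be the tube of radius $4L\ell$ around $\mathcal Gx^j$ in $M$, and move its mass onto $T_j$:
$$Q_j=P|_{M\setminus T_j'}+P(T_j')\,P(\,\cdot\mid T_j).$$
For large $n$, the functions $\psi_1,\dots,\psi_J$ have disjoint supports, and
$$n\int\psi_j^2\,dP\le nP(T_j')^2/P(T_j)\le CL^{2m}.$$
This proves (i).

Each ball composing $T_j$ has $Q_j$-mass at least $cL^m/n$. With probability at least $1-N_0e^{-cL^m}$, each contains a sample point, and then $h_n\le\ell^2/2$ on the orbit.

If $\operatorname{dist}(y,\mathcal Gx^j)=2L\ell$, every $z$ in the support of $Q_j$ satisfies $|y-z|\ge\max\big(L\ell,\frac12\operatorname{dist}(z,\mathcal Gx^j)\big)$. The volume bounds give
$$\mathbb E\sup_y\sum_ie^{-|y-X_i|^2/2\bar s^2\ell^2}\le Ce^{-cL^2},$$
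where the supremum is over all such $y$. By Markov's inequality, $h_n\ge2\ell^2$ at all these points with probability at least $1-Ce^{-cL^2}$. Both sets are invariant, so both bounds pass to $\tilde h_n$. Taking $L$ large proves (ii). ∎

### A.4 Proof of Proposition 3

Let $K$ be a compact tubular neighbourhood of $M$ in $U$. By a union bound on a net and Borel–Cantelli, almost surely for large $n$ every point of $M$ is within $\ell^{7/8}/2$ of a training image. By (2), the nearest images to any $y\in K$ are then within $\ell^{7/8}$ of $\Pi y$. In particular, $V_g(y):=g^{-1}V(gy)$ satisfies $|V_g|\le\ell^{-1/8}$.

**Covariance.** Let $\Sigma_n=\int V_gV_g^T\,d\pi(g)$, and let $I_x$ be the orthogonal projector on $T_xM$. We claim that, almost surely,
$$\sup_{d_M(y)\le2\ell^{3/2}}\Big|\Sigma_n(y)-\frac2mR(\Pi y)I_{\Pi y}\Big|\longrightarrow0.\tag{9}$$
Along any sequence of points of $M$ converging to $x$, the rescaled sample converges locally in law to a Poisson process of intensity $p(x)$ on $T_xM$. Thus $V$ converges in law to the point of this process nearest to the origin. That point is isotropic, with mean squared norm $2\Phi_0(p(x))$. By the moment bound of Lemma 1 and compactness, $\mathbb E[VV^T](x)\to\frac2mR(x)I_x$ uniformly on $M$.

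Lemma 2 and Borel–Cantelli now give (9) on an $\ell^{3/2}$-net of $M$. Any $y$ in (9) is within $\tau=3\ell^{3/2}$ of a net point $x$. Apply Lemma 4 to $g^{-1}D_n(g\,\cdot)$ and integrate in $g$. Its right side is linear in the denoiser, and $\tilde D_n=\Pi+O(\ell^2)$ by Proposition 1. Hence
$$\int|V_g(y)-V_g(x)|\,d\pi(g)\le C\ell^{1/2}.$$
It follows that $|\Sigma_n(y)-\Sigma_n(x)|\le C\ell^{3/8}$, which proves (9).

**Confinement.** Let $E_n=\{d_M\le\ell^{3/2}\}$. From $x\in E_n$, either algorithm queries a point $y=x+O(\delta_n)$ and moves by
$$\Delta=-\delta_n\nabla f(x)-\alpha_n(y-\Pi y)+\alpha_n\ell V_G(y).$$
The vector $\ell V_G(y)$ is an average of chords of $M$ issued from $\Pi y$, of length at most $\ell^{7/8}$. Its normal component is therefore $O(\ell^{7/4})$. Consequently, for large $n$,
$$d_M(x+\Delta)\le(1-\alpha_n)d_M(x)+C\alpha_n\ell^{7/4}\le\ell^{3/2}.$$

**Generator.** For $\phi\in\mathcal C^\infty(M)$, put $\psi=\phi\circ\Pi$. Since $\nabla\psi(y)\perp y-\Pi y$, we have $\langle\nabla\psi(x),y-\Pi y\rangle=o(\delta_n)$. Uniformly on $E_n$,
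$$\mathbb E_G\Delta=-\delta_n\big(\nabla f(x)+\mu\nabla R_n(y)\big)-\alpha_n(y-\Pi y),$$
$$\mathbb E_G\Delta\Delta^T=\alpha_n\mu\delta_n\big(\Sigma_n(y)+O(\ell^{3/8})\big),\qquad|\Delta|^3\le C\alpha_n^3\ell^{21/8}=o(\delta_n).$$
On $M$, $\nabla\psi=\nabla_M\phi$ and $\operatorname{tr}(I_x\nabla^2\psi)=\Delta_M\phi$. Taylor's formula, Proposition 1 and (9) give
$$\sup_{x\in E_n}\Big|\frac{\mathbb E_G\psi(x+\Delta)-\psi(x)}{\delta_n}-\mathcal L\phi(\Pi x)\Big|\longrightarrow0.$$

The operator $\mathcal L$ has smooth coefficients on a compact manifold, and is elliptic if $\alpha>0$ and a vector field if $\alpha=0$. It thus generates a Feller semigroup with core $\mathcal C^\infty(M)$. Uniform convergence of the discrete generators on a core, together with convergence of the initial points, implies convergence in law of the projected chains in Skorokhod space [21, Theorems 1.6.5 and 4.2.12]. Since $|x_j-\Pi x_j|\le\ell^{3/2}$, the iterates have the same limit. ∎
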